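# Inhibition Creates Collective Chaos in the Many-Body Cortical Branching Model: Sparse Networks at Long Refractory Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaos in the generalized cortical branching model has been reported for its mean-field maps, where it does not require inhibition. We study the stochastic many-body model itself, on a frozen random network of bounded in-degree, in the thermodynamic limit. We assume that the excitatory refractory period $\tau$ is long, and that the initial activity and the external drive are exponentially small in $\tau$. We also impose an explicit condition on the excitatory couplings, which holds on an interval above the critical point. We prove that the network bursts forever, and that the burst times obey a one-dimensional return map with a uniformly small error. Near the critical point this gives a dichotomy. Without inhibition the map is a circle homeomorphism, and the entropy per burst tends to zero as $\tau\to\infty$. For all sufficiently weak nonzero inhibitory feedback, and for almost all inhibitory couplings, the entropy per burst is $\log\tau+O(1)$. Every sequence of interburst intervals in a range of width proportional to $\tau$ is then realized to within one time step, and for a random initial density the rescaled intervals become independent as $\tau\to\infty$.

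## I. INTRODUCTION

Branching models describe cortical activity by stochastic transmission between neurons with a refractory period [1,2]. Besides a quiescent and a steadily active phase, they show a phase of synchronous bursts, which has been compared with epileptic activity [2,3]. Goetz *et al.* [4] added inhibitory neurons to obtain the generalized cortical branching model (GCBM). In its mean-field (MF) maps they found numerically that inhibition usually enlarges the stable region, that it can suppress chaos, and that chaos does not require it.

These findings concern a closure in which a neuron is independent of its inputs. In a frozen network it is not, because its refractory state records the earlier spikes of the same neighbors. Simulations of related automata show collective oscillations [5–7], and also departures from MF theory on frozen sparse graphs [7]. Ref. [4] leaves the relation between the MF and many-body regimes open. Is the population activity of the actual network ever chaotic, and what does inhibition have to do with it?

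We answer both questions for long excitatory refractory periods and very weak drive, in the parameter range of Sec. II C. Near the critical point, inhibition turns out to be the cause of the chaos. Without inhibition, the set of neurons recruited by a burst is determined by percolation, so its size does not depend on timing. An inhibitory signal, however, cancels only an excitatory signal that arrives in the same step. The size of a burst then depends on its position relative to the integer time grid. This size sets the rate at which activity decays during the next $\tau$ steps. A small shift of one burst therefore shifts the next one by about $\tau$ times as much.

The chaos here is that of a population average, as opposed to the chaos of individual units in random rate networks [8]. Collective dynamics on sparse networks has been studied numerically in Ref. [9]. The closest rigorous result we know is that of Durrett and Remenik [10], who obtained a chaotic density for a particle system on random 3-regular graphs. Their model uses long-range dispersal and instantaneous removal of whole clusters, whereas each neuron here sees only its own fixed neighbors. Muñoz, Nuño and Meacci [11] found numerically, in a deterministic contagion map, that the phase of an outbreak on the time grid follows a circle map that can become chaotic. The amplification of phase differences by shear is a known mechanism [12], as is chaos from discretized homoclinic orbits [13]. Our contribution is to derive the return map from the many-body dynamics, and to prove that inhibition switches the shear on.

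Section II defines the model. Section III reduces it to a return map, and Sec. IV treats two example motifs. Section V establishes the dichotomy, and Sec. VI discusses its scope. Appendix A lists the notation, and Appendices B–E contain the longer proofs.

## II. THE MANY-BODY MODEL

### A. Network and neuronal dynamics

We use the GCBM with node-to-node interactions and no hyperarcs, as in the phase diagrams of Ref. [4]. There are at least $N$ neurons of each type $\mathsf n\in\{\mathsf e,\mathsf i\}$. A neuron of type $\mathsf n'$ has $k_{\mathsf{nn}'}$ *parents* of type $\mathsf n$, chosen uniformly and independently and then kept fixed. We take $k_{\mathsf{ee}}\ge2$, $k_{\mathsf{ei}},k_{\mathsf{ie}}\geq1$ and $k_{\mathsf{ii}}\ge0$.

An active parent of rank $r$ transmits a signal with probability $\kappa_{\mathsf{nn}'}p_r^{\mathsf{nn}'}<1$, where the weights $p_r^{\mathsf{nn}'}$ are positive and sum to one. Each neuron also receives a spontaneous excitatory signal with probability $p_s$ per step. All these trials are independent.

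A quiescent neuron is active at time $t+1$ exactly when it receives more excitatory than inhibitory signals at time $t$. A neuron active at time $t$ is next quiescent at time $t+\tau_{\mathsf n}$. We abbreviate
$$\tau=\tau_{\mathsf e},\qquad k=k_{\mathsf{ee}},\qquad \kappa=\kappa_{\mathsf{ee}},\qquad P_r=\kappa p_r^{\mathsf{ee}},$$
and assume $\kappa>1$. At time $0$ each excitatory neuron is independently active with probability $\kappa^{-\ell}$. All other neurons are quiescent.

### B. Thermodynamic limit

Consider the infinite directed tree in which no two neurons share a parent. Let $x_t$ be the probability that an excitatory root is active at time $t$. On this tree, the spike trains of different parents are independent.

The density $\rho_1^{\mathsf e}(t)$ of active excitatory neurons converges to $x_t$ by the usual local argument [14]. Let $k_{\max}$ be the largest total in-degree. Exploring the ancestors of two neurons to depth $t$ meets a repeated neuron with probability $O(k_{\max}^{2t}/N)$. Outside this event, the exploration can be coupled to two independent trees. Hence
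$$\mathbb E\big(\rho_1^{\mathsf e}(t)-x_t\big)^2=O(k_{\max}^{2t}/N).$$
In particular, $\rho_1^{\mathsf e}(t)-x_t\to0$ in probability, uniformly for $t\le\log N/(4\log k_{\max})$. All our results concern $x_t$.

### C. Parameter range

Put
$$F(u)=1-\prod_r(1-P_ru),\qquad \Pi_r(u)=\prod_{j\ne r}(1-P_ju),$$
so that $F'=\sum_rP_r\Pi_r$. Let $u_*\in(0,1)$ be the nonzero fixed point of $F$ in $[0,1]$, and let $\mu=F'(u_*)\in(0,1)$. Our standing condition on the couplings is
$$\kappa_2:=\sum_rP_r^2<\mu^2.\tag{1}$$
One statement about purely excitatory networks also requires
$$\kappa^2<2\mu(1-u_*).\tag{2}$$

As $\kappa\downarrow1$ we have $u_*\to0$, $\mu\to1$ and $\kappa_2\to\sum_r(p_r^{\mathsf{ee}})^2<1$. So for every weight profile, both conditions hold on an interval above the critical point $\kappa=1$. The representative motif of Ref. [4] has $k=2$ and $p_r^{\mathsf{ee}}\propto e^{-r/2}$. For it, $\mu=2-\kappa$ and $u_*=(\kappa-1)/(P_1P_2)$, so (1) holds for $1<\kappa\le1.15$ and (2) for $1<\kappa\le1.09$. With equal weights, (1) holds for any given $\kappa>1$ once $k$ is large.

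We let $\tau$ be large, with the couplings, the in-degrees and $\tau_{\mathsf i}$ fixed, and assume
$$\tau\le\ell\le2\tau,\qquad 0\le p_s\le(\mu/\kappa)^{3\tau}.\tag{3}$$
Positive constants $c,C$ depend only on the fixed parameters. The letter $\delta$ denotes a bound of the form $Ce^{-c\sqrt\tau}$. All three may change from line to line. The total variation norm of a measure $\pi$ is $|\pi|$.

## III. REDUCTION TO A RETURN MAP

### A. A single burst

The *one-shot rule* is the dynamics with $\tau=\infty$ and $p_s=0$, for a neuron that is quiescent before its first input. It determines the spike times of a neuron from those of its parents and the transmission trials.

**Proposition 1.** *Let $P_r\in(0,1)$ with $\kappa>1$, and let the other transmission probabilities be arbitrary in $[0,1)$. There are a positive function $X$ on $\mathbb R$ and, for each $s\in\mathbb R$, a pair $\Gamma_s$ of laws of excitatory and inhibitory spike trains, with the following properties.*

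1. *The one-shot rule reproduces $\Gamma_s$ from independent parents with laws $\Gamma_s$. The pair $\Gamma_{s+1}$ is $\Gamma_s$ delayed by one step.*
2. *An excitatory neuron fires at time $t\in\mathbb Z$ with probability $X(t-s)$, and $X(\sigma)=\kappa^\sigma+O(\kappa^{2\sigma})$ as $\sigma\to-\infty$.*
3. *The 1-periodic function*
$$\lambda(s)=\sum_rP_r\,\mathbb P_{\Gamma_s}(\text{an excitatory neuron with parent $r$ silenced never fires})$$
*satisfies $\mu\le\lambda(s)<1$.*
4. *As $t\to\infty$, $X(t-s)=Y(s)\lambda(s)^t(1+O(e^{-ct}))$ with $Y(s)>0$, locally uniformly in $s$.*
5. *$\Gamma_s$ (in total variation), $\lambda$ and $Y$ are jointly real-analytic in $s$ and the transmission probabilities.*

The proof is in Appendix B. The number $\lambda(s)$ is the branching ratio that the burst leaves behind.

### B. Recovery after a burst

A neuron that fires while the network recovers may already have fired in the burst. This affects whether its targets are available. We therefore label it by its spike time $\omega\in\mathbb Z\cup\{\varnothing\}$ in the burst, where $\varnothing$ means no spike. Define
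$$K_s(\omega,\omega')=\sum_rP_r\,\mathbb P(\text{the one-shot output is }\omega'),$$
where in the $r$th term the excitatory parent $r$ has label $\omega$ and the other parents have laws $\Gamma_s$. Each row of $K_s$ has mass $\kappa$, and $K_s(\varnothing,\varnothing)=\lambda(s)$.

At time $\tau+n$, the available labels form the set $A_n=\{\varnothing\}\cup\{\omega\le n\}$. Put
$$L_n(\omega,\omega')=K_s(\omega,\omega')\mathbf 1_{A_n}(\omega'),\qquad Z_m(s)=\frac{(L_{-m}\cdots L_{m-1}\mathbf 1)(\varnothing)}{(\kappa\lambda(s))^m}.$$

**Lemma 2.** *Assume (1), and let $s$ range over a bounded set.*

*(a) If positive measures satisfy $|\pi_{n+1}-\pi_nL_n|\le\eta|\pi_n|$ for $-m\le n<m$, with $\eta$ small, then*
$$|\pi_m|=|\pi_{-m}L_{-m}\cdots L_{m-1}|\,e^{O(m\eta)}.$$

*(b) There is $Z(s)>0$ with $Z_m=Z(1+O(e^{-cm}))$. For every $m\geq 1$,*
$$|\log Z(s)-\log Z(s')|\le C\big(m|s-s'|+e^{-cm}\big).\tag{4}$$

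*Proof.* Let $V_m=\mathbf 1$ and $V_n=L_nV_{n+1}$. If the burst spike of parent $r$ is not transmitted, that parent acts as if it had label $\varnothing$. Therefore
$$(1-\max_rP_r)V_n(\varnothing)\le V_n(\omega)\le V_n(\varnothing)+\kappa_2\sup V_{n+1}.$$
Also $\mu V_{n+1}(\varnothing)\le V_n(\varnothing)\le\kappa\sup V_{n+1}$. Since $\kappa_2<\mu$, backward induction gives $\sup V_n\le V_n(\varnothing)/(1-\kappa_2/\mu)$. So all values of $V_n$ and $V_{n+1}$ are comparable. It follows that $\pi_{n+1}V_{n+1}=\pi_nV_n(1+O(\eta))$, which proves (a).

By Proposition 1, the row $L_{-m-1}(\varnothing,\cdot)$ has mass $\lambda$ at $\varnothing$ and mass $O(\kappa^{-m})$ elsewhere. On $A_{m-1}$ we have $L_m\mathbf 1=\kappa-O(e^{-cm})$, because an output later than $m$ requires another excitatory parent to fire at time $m$ or later. Thus $Z_{m+1}/Z_m=1+O(e^{-cm})$.

Finally, $\lambda$ and the rows of $K_s$ are uniformly Lipschitz in $s$. By (a), $\log Z_m$ has Lipschitz constant $Cm$, and (4) follows. ∎

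### C. Successive bursts

A shift in time gives $Y(s+1)=Y(s)/\lambda(s)$ and $Z(s+1)=Z(s)\lambda(s)/\kappa$. Hence
$$g(s)=1-\log_\kappa\lambda(s),\qquad h(s)=-s-\log_\kappa\big(Y(s)Z(s)\big)$$
are continuous and 1-periodic. Neither depends on $\tau$. The return map is
$$f(s)=s+\tau g(s)+h(s).\tag{5}$$

**Theorem 3.** *Assume (1) and (3), and let $\tau$ be sufficiently large. There are burst times $s_1<s_2<\cdots$, each continuous in $\ell$, such that $|s_1-\ell|\le\delta$,*
$$\sup_{t\ge0}\Big|x_t-\sum_jX(t-s_j)\Big|\le\delta,\qquad \sup_{j\geq 1}|s_{j+1}-f(s_j)|\le\delta.$$

The proof is in Appendix C, where $s_j$ is defined by a threshold crossing of $x_t$. In particular, the many-body activity oscillates forever, for all inhibitory couplings.

To measure complexity, fix $\tau$ and $p_s$. Call two values of $\ell$ *distinguishable in $J$ bursts* if their times $s_j$ differ by at least one for some $j\le J$. Let $\mathcal N_J$ be the largest number of pairwise distinguishable values in $[\tau,2\tau]$. The entropy per burst is
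$$H(\tau)=\limsup_{J\to\infty}J^{-1}\log\mathcal N_J.$$

## IV. TWO EXAMPLE MOTIFS

### A. No inhibitory feedback

Suppose $\kappa_{\mathsf{ie}}\kappa_{\mathsf{ei}}=0$. Write $X_0$ for the burst profile, and put $U(\sigma)=\sum_{i\ge0}X_0(\sigma-i)$. An excitatory neuron has fired by time $t+1$ exactly when a signal has reached it by time $t$. Thus
$$U(\sigma+1)=F(U(\sigma)).\tag{6}$$
The final size is $u_*$ for every $s$, and $\lambda(s)\equiv\mu$. This is the classical correspondence between epidemics and percolation [15].

### B. One inhibitory loop

Now suppose that only one $\mathsf e\to\mathsf i$ rank and one $\mathsf i\to\mathsf e$ rank transmit, and that $\kappa_{\mathsf{ii}}=0$. Let $\eta$ be the product of the two transmission probabilities. An excitatory neuron then receives at most one inhibitory signal. This signal arrives at time $t$ with probability $\eta X(t-1-s)$, independently of the excitatory signals.

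The neuron never fires in exactly two cases: it receives no excitatory signal, or it receives exactly one and that one coincides with the inhibitory signal. Define
$$u=\sum_tX(t-s),\qquad Q(s)=\sum_tX(t-s)X(t-1-s).$$
Adding the two cases, first with all parents and then with parent $r$ silenced, gives
$$u=F(u)-\eta QF'(u),\qquad\lambda=F'(u)-\eta QF''(u).$$
Let both transmission probabilities tend to zero, and write $Q_0$ for the overlap $Q$ of $X_0$. The first equation gives $u-u_*=-\eta\mu Q_0/(1-\mu)+o(\eta)$. The second then gives
$$\lambda(s)=\mu+\eta\,\frac{|F''(u_*)|}{1-\mu}\,Q_0(s)+o(\eta).\tag{7}$$

**Lemma 4.** *For every $k\ge2$ and all $P_r\in(0,1)$ with $\kappa>1$, the function $Q_0$ is not constant.*

Appendix D proves this by analytic continuation.

## V. HOW INHIBITION CHANGES THE MANY-BODY DYNAMICS

### A. Regular bursting without inhibition

**Theorem 5.** *Assume (1), (3) and $\kappa_{\mathsf{ie}}\kappa_{\mathsf{ei}}=0$. For large $\tau$, all interburst intervals equal $\tau(1-\log_\kappa\mu)+O(1)$. If (2) also holds, then $f$ is the lift of a circle homeomorphism and $H(\tau)\to0$ as $\tau\to\infty$.*

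*Proof.* The first claim follows from Theorem 3 and $\lambda\equiv\mu$. Appendix E shows that $s+h(s)$ is strictly increasing under (2). The map $f$ differs from this function by a constant, so its modulus of continuity does not depend on $\tau$.

Fix $n$. For large $\tau$, Theorem 3 therefore gives $|s_{j+i}-f^i(s_j)|\le1/10$ for all $j$ and all $0\le i\le n$. The increasing function $\sum_{i=0}^nf^i$ grows by $n+1$ over a unit interval. So we can partition $\mathbb R$ periodically into $10(n+1)$ intervals per unit length, on each of which every $f^i$ with $0\le i\le n$ varies by at most $1/10$.

Code a trajectory by the intervals containing $s_1,s_{1+n},s_{1+2n},\dots$. Each letter has at most $10n+11$ possible successors. Trajectories with the same code stay within $3/10$ of each other. Hence $H(\tau)\le n^{-1}\log(10n+11)$ for large $\tau$, and $n$ is arbitrary. ∎

### B. Inhibition produces shear

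**Theorem 6.** *Fix the in-degrees, the weights, $\tau_{\mathsf i}$ and $\kappa>1$. The function $\lambda$ is nonconstant whenever $\kappa_{\mathsf{ie}}\kappa_{\mathsf{ei}}>0$ and $\kappa_{\mathsf{ie}},\kappa_{\mathsf{ei}},\kappa_{\mathsf{ii}}$ are small enough. It is also nonconstant for all admissible values of these three couplings outside a relatively closed set of Lebesgue measure zero.*

*Proof.* Expand $\lambda-\mu$ in the individual transmission probabilities of types $\mathsf{ie}$, $\mathsf{ei}$ and $\mathsf{ii}$. By Sec. IV A, every monomial contains a factor of type $\mathsf{ie}$ and a factor of type $\mathsf{ei}$. The coefficient of each quadratic monomial is given by (7). Summing over ranks,
$$\lambda(s)=\mu+\kappa_{\mathsf{ie}}\kappa_{\mathsf{ei}}\left[\frac{|F''(u_*)|}{1-\mu}Q_0(s)+O(\kappa_{\mathsf{ie}}+\kappa_{\mathsf{ei}}+\kappa_{\mathsf{ii}})\right].$$
By Lemma 4 there are $s,s'$ with $Q_0(s)\ne Q_0(s')$, which gives the first claim. The difference $\lambda(s)-\lambda(s')$ is thus a nonzero real-analytic function on the connected box of admissible couplings. Its zero set is closed and null. ∎

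### C. Chaotic dynamics

**Theorem 7.** *Assume (1) and (3), and suppose that $\lambda$ is nonconstant. Let $g_-<g_+$ be the extreme values of $g$.*

*(a) Let $\tau$ be large. Take any integers $n_1,n_2,\dots$ with $\tau<n_1<2\tau$ and*
$$\tau g_-+C\le n_{j+1}-n_j\le\tau g_+-C.$$
*Then some $\ell$ gives $|s_j-n_j|\le1/2$ for all $j$. Moreover, $H(\tau)=\log\tau+O(1)$.*

*(b) Fix $J$, let $\ell$ be uniform on $[\tau,\tau+1]$, and let $\theta_1,\dots,\theta_J$ be independent and uniform on $[0,1]$. As $\tau\to\infty$, we have the convergence in distribution*
$$\Big(\frac{s_{j+1}-s_j}{\tau}\Big)_{j\le J}\Rightarrow\big(g(\theta_j)\big)_{j\le J},$$
$$s_{J+1}(\ell+\tau^{-J})-s_{J+1}(\ell)\Rightarrow\prod_{j=1}^Jg'(\theta_j).$$
*The last product is almost surely nonzero.*

Part (a) is a topological horseshoe for the population activity. Part (b) concerns typical initial densities: the intervals fluctuate on the scale of their mean, and each burst multiplies a small error by a factor of order $\tau$.

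*Proof.* (a) We construct nested compact intervals $I_j$ of values of $\ell$ with $s_j(I_j)=[n_j-\frac12,n_j+\frac12]$. The first exists because $s_1=\ell+O(\delta)$.

On $I_j$, the time $s_j$ passes through a maximum and a minimum of $g$. By Theorem 3 and continuity, $s_{j+1}(I_j)$ contains $[n_{j+1}-\frac12,n_{j+1}+\frac12]$, provided $C\geq\sup|h|+2$. Choose $I_{j+1}\subset I_j$ that maps exactly onto this interval. Any $\ell\in\bigcap_jI_j$ has the required property.

Restricting the $n_j$ to multiples of three gives $\mathcal N_J\ge(c\tau)^J$. Coding trajectories by the integers $\lfloor s_j\rfloor$ gives $\mathcal N_J\le(C\tau)^J$.

(b) In (5), replace $h$ by its moving average over intervals of length $e^{-\sqrt\tau}$, and call the result $\tilde f$. By (4) with $m$ of order $\sqrt\tau$,
$$\tilde f=f+O(\delta),\qquad\tilde f'=\tau g'+O(\sqrt\tau).$$
Hence $s_j=\tilde f^{\,j-1}(\ell)+O((C\tau)^J\delta)$ for $j\le J+1$. This error tends to zero, so it suffices to study the orbits of $\tilde f$.

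Cut the circle into arcs of length about $\tau^{-1/2}$, and fix $\epsilon>0$. On an arc where $|g'|\ge\epsilon$, the derivative $\tilde f'$ is constant up to a factor $1+o(1)$, and the length of the image tends to infinity. So the image modulo one of the uniform law on this arc approaches the uniform law on the circle in total variation.

The analytic function $g'$ has finitely many zeros on the circle. Letting $\epsilon\to0$, we conclude that for every continuous $\varphi$,
$$\tilde f_*(\varphi\,ds)\to\Big(\int\varphi\Big)ds\quad\text{in total variation}.$$
Since $\tilde f_*$ does not increase total variation, we can iterate this to obtain
$$\int_0^1\prod_{j\le J}\varphi_j\big(\tilde f^{\,j-1}(s)\big)\,ds\to\prod_{j\le J}\int\varphi_j.$$
Thus the phases $s_j\bmod1$ converge jointly to the $\theta_j$, and (5) gives the first limit.

For the second, put $\Delta_j=\tilde f^{\,j-1}(\ell+\tau^{-J})-\tilde f^{\,j-1}(\ell)$. For $j\le J$ we have $\Delta_j=O(1/\tau)$, so the mean value theorem gives $\Delta_{j+1}=\tau\Delta_j(g'(s_j)+o(1))$. Multiplying these relations proves the claim. ∎

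Theorems 5–7 combine into the dichotomy.

**Corollary 8.** *Assume (1)–(3). For example, take the representative motif of Ref. [4] with $1<\kappa\le1.09$, and $\ell,p_s$ as in (3). As $\tau\to\infty$:*

- *without inhibitory feedback, $H(\tau)\to0$;*
- *for all sufficiently small inhibitory couplings with $\kappa_{\mathsf{ie}}\kappa_{\mathsf{ei}}>0$, and for almost all admissible ones, $H(\tau)=\log\tau+O(1)$.*

## VI. DISCUSSION

A sparse frozen network of stochastic neurons can sustain collective bursts whose timing is chaotic, at couplings arbitrarily close to the critical point. In the regime studied here, the shear responsible for this is absent in excitatory networks because of the exact identity (6). The MF closure replaces (6) by $x_{t+1}=(1-\sum_{n\le t}x_n)F(x_t)$, so it discards the identity that separates the two cases. Our results do not contradict the chaotic MF example of Ref. [4] at $\kappa\approx2$, which lies outside condition (1).

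The results have several limits.

- The required size of $\tau$ is not estimated. It depends on the couplings, and we expect it to be very large when inhibition is weak or $\kappa$ is close to one.
- The drive is exponentially small in $\tau$, and the limit $N\to\infty$ is taken first. Finite networks are covered only for times of order $\log N$.
- At fixed $\tau$, we prove neither that the entropy without inhibition is exactly zero, nor that almost every orbit with inhibition is chaotic for all time. In particular, periodic windows are not excluded.

## APPENDIX A: NOTATION

| Symbol | Meaning |
|---|---|
| $x_t$ | Excitatory activity in the thermodynamic limit |
| $P_r,\ \kappa,\ \kappa_2$ | Excitatory transmission probabilities, their sum, and their sum of squares |
| $F,\ u_*,\ \mu$ | Percolation map, its fixed point, and its multiplier there |
| $X,\ \Gamma_s$ | Burst profile and spike-train laws |
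| $\lambda(s)$ | Branching ratio after a burst |
| $Y,\ Z$ | Decay and recovery amplitudes |
| $s_j,\ f$ | Burst times and return map |
| $H(\tau)$ | Entropy per burst |

## APPENDIX B: CONSTRUCTION OF A SINGLE BURST

We prove Proposition 1.

**Existence.** Describe the past of a neuron by the finite set of ages $i\ge0$ of its spikes. For an excitatory neuron this set has at most one element. A pair of complex measures of mass one on such sets is determined by its restriction $\nu=(\nu^{\mathsf e},\nu^{\mathsf i})$ to nonempty sets. We use the norm
$$\|\nu\|=\max\big(|\nu^{\mathsf e}|,\ |\nu^{\mathsf i}|/(1+\kappa_{\mathsf{ei}})\big).$$

Let $\mathcal T\nu$ be the pair of laws, one step later, of the pasts that the one-shot rule produces from independent parents with laws $\nu$. Only the trials at the spike times of excitatory parents matter, and there are boundedly many of these. So $\mathcal T$ is a continuous polynomial map in $\nu$ and the transmission probabilities. It satisfies $\mathcal T0=0$ and
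$$D\mathcal T(0)\nu=(\kappa\nu^{\mathsf e},\kappa_{\mathsf{ei}}\nu^{\mathsf e}).$$
This operator has norm $\kappa$. It has the eigenvector $\xi=(\xi^{\mathsf e},\kappa_{\mathsf{ei}}\xi^{\mathsf e})$ with eigenvalue $\kappa$, where $\xi^{\mathsf e}(\{i\})=\kappa^{-i}$.

Following Poincaré's construction at a repelling fixed point, set
$$\Phi(z)=\lim_{n\to\infty}\mathcal T^n(\kappa^{-n}z\xi).$$
The Lipschitz constant of $\mathcal T$ on a small ball of radius $r$ is $\kappa+O(r)$. For small $z$, consecutive terms therefore differ by $O(\kappa^{-n}|z|^2)$. The same estimate, with $|\kappa|$ in place of $\kappa$, holds for nearby complex parameters. The relation $\Phi(\kappa z)=\mathcal T\Phi(z)$ extends $\Phi$ to all $z$, holomorphically in $z$ and the parameters. We have $\Phi(z)=z\xi+O(z^2)$.

For real data, $\Psi(\sigma)=\Phi(\kappa^\sigma)$ describes a pair of probability laws, because it is a limit of such pairs. Let $X(\sigma)$ be its excitatory mass at age zero.

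The linear operation of forgetting the latest step commutes with $\mathcal T$ and sends $\xi$ to $\xi/\kappa$. It therefore sends $\Psi(\sigma)$ to $\Psi(\sigma-1)$. Hence the laws $\Psi(t-s)$, $t\in\mathbb Z$, are the restrictions $\gamma_t$ to times $\le t$ of a single pair $\Gamma_s$. This proves items 1 and 2, apart from the positivity of $X$.

In the rest of this appendix, write $x_t=X(t-s)$. With probability bounded below, a given excitatory parent transmits its spike, no other excitatory parent ever transmits, and no inhibitory signal arrives at the same time. So $x_{t+1}\ge cx_t$, and $X>0$.

**Decay.** Let $\Lambda(\gamma)$ be the expression defining $\lambda$, with $\gamma$ in place of $\Gamma_s$. It is a continuous polynomial in $\gamma$. An inhibitory spike at time $t$ requires an excitatory parent active at time $t-1$. Separating the terms in which exactly one parent fires at time $t$, we obtain
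$$\|\gamma_t-\gamma_{t-1}\|\le C(|x_t|+|x_{t-1}|),$$
$$x_{t+1}=x_t\big[\Lambda(\gamma_{t-1})+O(|x_t|+|x_{t-1}|)\big].\tag{B1}$$
Since $u=\sum_tx_t\le1$, it follows that $x_{t+1}/x_t\to\lambda$ and that $\lambda\le1$.

A neuron fires only if an excitatory signal reaches it. Hence $u\le F(u)$, which means $u\le u_*$. For the same reason,
$$\lambda\ge\sum_rP_r\Pi_r(u)=F'(u)\ge\mu.\tag{B2}$$

Suppose that $\lambda=1$. Since $k\ge2$, a neuron with parent $r$ silenced can still be fired late by another parent. This gives
$$\Lambda(\gamma_{t-1})\ge\lambda+c\sum_{n\ge t}x_n.$$
Because $x_{t+1}/x_t\to1$, the ratio of this tail sum to $x_t+x_{t-1}$ diverges. Then (B1) gives $x_{t+1}>x_t$ for all large $t$, contradicting summability. This proves item 3.

**Analyticity.** Both estimates in (B1) come from multilinear expansions. They remain valid for complex $s$ and complex parameters, as long as the total variations stay below $2$.

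Fix real data and $\lambda'\in(\lambda,1)$. Choose a late time at which $x_{t-1}$ and $x_t$ are small and $\gamma_t$ is close to $\Gamma_s$. This persists in a complex neighborhood of the data. There, induction using (B1) shows that $|x_{t+1}|\le\lambda'|x_t|$ from then on, and that $\gamma_t$ remains close to $\Gamma_s$.

Thus $\gamma_t$ converges uniformly at a geometric rate, and $x_{t+1}/x_t=\lambda+O(e^{-ct})$. Uniform limits of holomorphic functions are holomorphic, so items 4 and 5 follow. ∎

## APPENDIX C: PROOF OF THE RETURN MAP

We prove Theorem 3. Fix $\mu_-\in(\sqrt{\kappa_2},\mu)$, and fix $\lambda_+<1$ larger than both $\max\lambda$ and $1/\kappa$. By Proposition 1 there is $c_1\in(0,1]$ such that
$$X(\sigma+i)\ge c_1\mu_-^iX(\sigma)\qquad(\sigma\in\mathbb R,\ i\in\mathbb N).$$
Put $m=\lceil\sqrt\tau\rceil$ and $M=\beta m$, where the fixed integer $\beta\ge1$ is chosen below.

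We argue by induction on time, carrying the bounds
$$x_t\ge\tfrac12c_1\mu_-^{t-n}x_n,\qquad x_t\ge(\mu/\kappa)^{2\tau}\qquad(0\le n\le t).\tag{C1}$$
They hold at $t=0$, and they imply $p_s\le e^{-c\tau}x_t$. Every estimate of $x_{t+1}$ below uses (C1) only up to time $t$. Step 5 checks that these estimates propagate (C1).

### 1. Two-time correlations

Let $d(n,t)$ be the probability that an excitatory neuron is active at both times $n<t$. Each spike after time zero needs an excitatory signal. The two signals either use the same arc or come from independent sources. Hence
$$d(n+1,t+1)\le\kappa_2\,d(n,t)+(\kappa x_n+p_s)(\kappa x_t+p_s).$$
Also $d(0,t+1)\le x_0(\kappa x_t+p_s)$. By (C1), $x_{n-i}x_{t-i}\le C\mu_-^{-2i}x_nx_t$. Since $\kappa_2<\mu_-^2$, iterating the recursion gives $d(n,t)\le Cx_nx_t$.

Say that a neuron has an *input* at time $n$ if an excitatory parent is active or a spontaneous signal arrives. Count initial activation as an input at time $-1$. Set $x_{-1}=x_0$, and $x_n=0$ for $n<-1$. For either type of neuron and $n<t$,
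$$\mathbb P(\text{input at }n)\le Cx_n,\qquad\mathbb P(\text{inputs at }n\text{ and }t)\le Cx_nx_t.\tag{C2}$$
In particular, an inhibitory neuron is active at time $t$ with probability at most $Cx_{t-1}$.

A transmitted excitatory signal at time $t$ causes a spike unless another parent is active or there was an input in $[t-\tau,t-1]$. Therefore
$$x_{t+1}=\kappa x_t\big(1+O(S_t+e^{-c\tau})\big),\qquad S_t=\sum_{n=t-\tau}^tx_n.\tag{C3}$$
We also always have $x_{t+1}\le\kappa x_t+p_s\le(\kappa+1)x_t$.

### 2. Growth

Each cycle starts at a time $t_0$ at which
$$x_{t_0-\tau+i}\le\lambda_+^{m+i}+\lambda_+^{\tau/2}\qquad(0\le i\le\tau).\tag{C4}$$
By (3), this holds for $t_0=0$.

As long as $x_t<\kappa^{-M}$, we have $S_t\le\delta$, and so $x_{t+1}/x_t=\kappa+O(\delta)$. The first time $b>t_0$ with $x_b\ge\kappa^{-M}$ therefore satisfies $c\tau\le b-t_0\le C\tau$.

Define the burst time $s$ of this cycle as follows: the linear interpolation of $\log_\kappa x_t$ crosses $-M$ at time $s-M\in(b-1,b]$. Then
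$$s=t_0-\log_\kappa x_{t_0}+O(\delta).\tag{C5}$$

For $b-5M\le t\le b$, the terms of $S_t$ before $t_0$ sum to at most $e^{-c\tau}$, by (C4). The later terms grow geometrically. Thus $S_t\le Cx_t+e^{-c\tau}$, and (C3) gives
$$x_t=\kappa^{t-s}\big(1+O(\kappa^{-M})\big),\qquad S_t\le C\kappa^{t-s}\qquad(b-5M\le t\le b).\tag{C6}$$

### 3. The burst

Shift time by an integer so that $b=-M$ and $s\in(-1,0]$. Let $\nu_t$ be the pair of laws of the spikes in $(t-4M,t]$, recorded by their ages.

A neuron follows the one-shot rule in this window if it is quiescent at the start and receives no spontaneous signal. For large $\tau$ we have $4M\le\tau$ and $\tau_{\mathsf i}\le\tau$. Hence, for $-M\le t\le m$,
$$\|\nu_{t+1}-\mathcal T\nu_t\|\le C(S_{t-4M}+Mp_s)\le C\kappa^{-3M}.$$

Put $e_t=\|\nu_t-\Psi(t-s)\|$. At time $-M$, the excitatory components differ by $O(\kappa^{-2M})$ by (C6), and all components are $O(\kappa^{-M})$. Since $D\mathcal T(0)$ ignores the inhibitory component, $e_{1-M}=O(\kappa^{-2M})$. For $-M<t<0$,
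$$e_{t+1}\le(\kappa+C\kappa^t+Ce_t)\,e_t+C\kappa^{-3M}.$$
It follows that $e_t\le C\kappa^{t-M}$ for $-M<t\le0$.

Let $C_0\geq2$ be a Lipschitz constant of $\mathcal T$ on pairs of probability laws. Then $e_t\le CC_0^t\kappa^{-M}$ for $0\le t\le m$, while $X(t-s)\ge c\mu_-^t$. Choose $\beta$ with $\kappa^\beta\ge eC_0/\mu_-$. We obtain
$$x_t=X(t-s)\big(1+O(e^{-m})\big)\qquad(-M\le t\le m).\tag{C7}$$
Moreover, the laws of the spike sets in $B=[-m,m-1]$ are within $\delta$ of $\Gamma_s$.

### 4. Decay and recovery

For $t\ge m$, let $\pi_t(\omega)$ be the probability that the excitatory root is active at time $t$ and has spike set $\omega$ in $B$. Then $|\pi_t|=x_t$, and $\pi_t$ is supported on $A_{t-\tau-1}$. For $t\le\tau-m$ it is supported on $\varnothing$. We prove by induction that
$$|\pi_{t+1}-\pi_tL_{t-\tau}|\le\delta x_t\qquad(m\le t<\tau+m),\tag{C8}$$
$$x_t\le\lambda_+^t+\lambda_+^{\tau/2}\qquad(m\le t\le\tau+m).\tag{C9}$$
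At $t=m$, (C9) follows from (C7).

Call the times in $[-m-\tau,t-1]\setminus[-m,m-2]$ *quiet*. By (C6), (C7) and (C9), the sum of $x_n$ over quiet times is at most $\delta$. Discard the event that the root has an input at time $t$ together with any of the following:

- an input at a quiet time;
- a spontaneous signal in $B$ or at time $t$;
- two parents active at time $t$.

By (C2) and the independence of the parents, this event has probability at most $\delta x_t$.

Outside it, suppose there is an input at time $t$. Then exactly one parent is active, say the excitatory parent $r$. The root is quiescent at time $-m$. Its spike set in $[-m,t]$ is the one-shot output $\omega'$ of its parents' spikes in $B$, and this output is empty or lies in $B$. The root fires at time $t+1$ exactly when parent $r$ transmits at time $t$ and $\omega'\in A_{t-\tau}$.

The other parents are independent of parent $r$, and their laws in $B$ are within $\delta$ of $\Gamma_s$. Summing over $r$ proves (C8).

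For $t<\tau-m$, (C8) gives $x_{t+1}/x_t=\lambda(s)+O(\delta)\le\lambda_+$. In the remaining $2m$ steps the ratio is at most $\kappa+1$. This propagates (C9).

In those last steps the ratio is also at least $\mu-\delta$. Indeed, suppose parent $r$ has a label in $A_{n-1}$ and no other excitatory parent transmits. Then the output lies in $A_n$. By (B2), $L_n\mathbf 1\ge\mu$ on $A_{n-1}$.

Now (C7) and Proposition 1 give $x_{\tau-m}=Y(s)\lambda(s)^{\tau-m}(1+O(\delta))$. Lemma 2 then gives
$$x_{\tau+m}=Y(s)Z(s)\lambda(s)^\tau\kappa^m\big(1+O(\delta)\big).$$
By (C9), condition (C4) holds again at $t_0=\tau+m$. By (C5), the next burst time is
$$\tau-\tau\log_\kappa\lambda(s)-\log_\kappa\big(Y(s)Z(s)\big)+O(\delta)=f(s)+O(\delta).$$

### 5. Closing the induction

Outside the burst stages, $x_{t+1}/x_t\ge\mu-\delta>\mu_-$. Within one burst stage, (C7) gives the first bound of (C1). Between any two burst stages lies a growth stage of length at least $c\tau$, which more than compensates for a further factor $c_1/2$. This propagates the first bound.

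The second bound holds during the first growth stage by (3). In each burst stage it follows from (C7), and after a burst $x_t\ge c(\mu-\delta)^{\tau+m}$ until the next one. Conditions (C1) and (C4) are thus recovered with the same constants in every cycle, so all errors are uniform in $j$.

Outside the burst stages $x_t\le\delta$. Together with (C7), this gives the approximation by $\sum_jX(t-s_j)$. Equation (C5) gives $s_1=\ell+O(\delta)$.

Finally, (C7) and the choice of $\beta$ show that $x_t>\kappa^{-M}$ for $-M<t\le m$. So in each cycle the interpolated activity meets the level $\kappa^{-M}$ exactly twice, once strictly increasing and once strictly decreasing. Each $x_t$ is continuous in $\ell$, and hence so is the $j$th upward crossing time $s_j-M$. ∎

## APPENDIX D: THE OVERLAP IS NOT CONSTANT

We prove Lemma 4. Put $D(u)=F(u)-u$ and $q(u)=D(u)D(F(u))$. The polynomial $q$ has degree $k^2+k$ and vanishes at $0$ and $u_*$. By (6),
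$$Q_0(s)=\sum_tq(U(t-s)).$$
The function $U$ takes every value in $(0,u_*)$.

**The backward sum.** The roots $1/P_r$ of $1-F$ are real and exceed one. By Rolle's theorem, so are all critical points of $F$. Let $w$ be the smallest. Then $F$ is increasing and concave on $(-\infty,w]$.

Since all critical values are real, $F$ has $k$ holomorphic inverse branches on each of the upper and lower half-planes. These branches take nonreal values. The increasing real inverse on $(-\infty,u_*)$ therefore extends to a holomorphic self-map $G$ of $\Omega=\mathbb C\setminus[u_*,\infty)$.

We have $G(0)=0$ and $G'(0)=1/\kappa$. By the Schwarz lemma, applied through a Riemann map, $G^n\to0$ geometrically on compact subsets of $\Omega$. Hence
$$\psi(u)=\sum_{n\ge1}q(G^n(u))$$
is holomorphic on $\Omega$.

For large $u\in\Omega$ we have $-G(u)\sim(-u/\prod_rP_r)^{1/k}$, with the principal root. So there is $R$ such that $|u|>R$ implies $|G(u)|\le|u|/2$ and $|\arg(-G(u))|\le2\pi/3$. The first iterate to enter the disk of radius $R$ thus lies in a fixed compact subset of $\Omega$, on which $\psi$ is bounded. The earlier terms of the series sum to $O(|G(u)|^{k^2+k})$. Therefore
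$$\psi(u)=O(|u|^{k+1})\qquad(u\to\infty\text{ in }\Omega).\tag{D1}$$

**The forward sum.** The function $\chi(u)=\sum_{n\ge0}q(F^n(u))$ is holomorphic on the basin of attraction of $u_*$. This basin is open and contains $(0,w]$. So it contains a thin open rectangle $W$ around $[u_*/2,w]$.

**The contradiction.** Suppose that $Q_0$ equals a constant $q_0$. Then $\psi+\chi=q_0$ on $(0,u_*)$, and hence on the connected set $W\cap\Omega$.

Near $w$, the map $F$ is at least two-to-one. So there are two distinct inverse branches $G_1,G_2$ on the upper half-plane that both take values in $W$ on some open set of points $v$. On that set,
$$\psi(G_i(v))+q(G_i(v))=q_0-\chi(v)\qquad(i=1,2).$$
Since $q(G_i(v))=(v-G_i(v))D(v)$, subtracting gives
$$\psi(G_1(v))-\psi(G_2(v))=\big(G_1(v)-G_2(v)\big)D(v).$$
Both sides are holomorphic on the upper half-plane, so the identity holds throughout it.

Let $v\to i\infty$. The two branches are asymptotic to different $k$th roots of a fixed multiple of $v$. The right side therefore has exact order $|v|^{k+1/k}$. By (D1), the left side is $O(|v|^{1+1/k})$. This is impossible for $k\ge2$. ∎

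## APPENDIX E: MONOTONICITY WITHOUT INHIBITION

Assume (1), (2) and $\kappa_{\mathsf{ie}}\kappa_{\mathsf{ei}}=0$. We show that $YZ$ is strictly decreasing, which means that $s+h(s)$ is strictly increasing. Put $\alpha=\log\kappa/(\kappa-1)$.

Differentiating (6) and iterating backward shows that $\kappa^{-\sigma}U'(\sigma)$ is a positive multiple of $\prod_{i\ge1}\big(F'(U(\sigma-i))/\kappa\big)$. So $U$ is increasing and this product is decreasing. Thus
$$U'(\sigma+y)\le\kappa^yU'(\sigma)\qquad(y\ge0).\tag{E1}$$

**The decay amplitude.** We have $X_0(\sigma)=U(\sigma)-U(\sigma-1)$. By (E1), $X_0(\sigma)\ge U'(\sigma)/(\alpha\kappa)$. Since $F'\ge\mu$ on $[0,u_*]$, we also have $-X_0'(\sigma)\le U'(\sigma)(1-\mu)/\mu$. Hence
$$\partial_s\log X_0(m-s)\le\alpha\kappa(1-\mu)/\mu.\tag{E2}$$

**The recovery amplitude.** In $Z_m$ it matters only whether a label is empty (type 0) or not (type 1). With $u_n=U(n-1-s)$, define
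$$v_r=\Pi_r(u_*)V(0)+(1-\Pi_r(u_n))V(1).$$
On $A_{n-1}$, the kernel acts by
$$(L_nV)(0)=\sum_rP_rv_r,\qquad(L_nV)(1)=\sum_rP_r\big[(1-P_r)v_r+P_rV(1)\big].$$

Two properties are preserved. First, if $0\le V(0)\le V(1)$, then $v_r\le V(1)$, so $L_nV$ satisfies the same inequalities. Second, if a positive measure has $\pi(0)\ge(1-u_*)|\pi|$, then
$$(\pi L_n)(0)\ge\sum_rP_r\Pi_r(u_*)(1-P_ru_*)|\pi|=\kappa(1-u_*)|\pi|\ge(1-u_*)|\pi L_n|.$$

Differentiate the product defining $Z_m$ one factor at a time. At the factor $L_n$, the measure $\pi$ on its left and the function $V$ on its right have these two properties. Put $\zeta(\sigma)=|F''(U(\sigma))|U'(\sigma)$. Then
$$-\pi(\partial_sL_n)V\ge\pi(0)\,\zeta(n-1-s)\,V(1),\qquad\pi L_nV\le\kappa|\pi|V(1).$$

Since $|F''|$ is nonincreasing on $[0,1]$, (E1) gives $\zeta(\sigma)\ge\alpha\int_\sigma^{\sigma+1}\zeta$. Moreover $\int_{\mathbb R}\zeta=\kappa-\mu$. Summing over $n$ gives
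$$-\partial_s\log Z_m\ge\alpha(1-u_*)(\kappa-\mu)/\kappa-o(1)\tag{E3}$$
as $m\to\infty$, locally uniformly in $s$.

The convex function $F'$ has mean one on $[0,u_*]$, with endpoint values $\kappa$ and $\mu$. Hence $\kappa+\mu\ge2$, that is, $\kappa-\mu\ge2(1-\mu)$. By (2), the limiting bound in (E3) strictly exceeds the bound in (E2). Integrating in $s$ and letting $m\to\infty$ shows that $YZ$ is strictly decreasing. ∎
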